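# Multiway Multivariate Decision Trees: The Price of Closure under Complement

Claude

*Autonomous unpublished manuscript*

A multivariate decision tree (MDT) branches on a condition and on its complement, so both must lie in a tractable constraint language if decisions are to be explained efficiently. Over boolean features this leaves four maximal languages. Explanation remains tractable if a node may have many, possibly overlapping, branches, and complements are then no longer needed. We ask how large a binary tree must be to replace a multiway tree of size $s$ over the same language. For univariate conditions, a theorem of Ehrenfeucht and Haussler gives a quasi-polynomial bound. We show that this extends to linear equations but fails for the other three languages, where the cost is $2^{s^{\Theta(1)}}$. We then classify all languages of conditions on two boolean features. Exactly three growth rates occur, and one is intermediate: for conjunctions of two features the cost is $2^{2^{\Theta(\sqrt{\log s})}}$. All bounds are unconditional.

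## 1 Background

We consider classifiers $\kappa:\{0,1\}^n\to\{0,1\}$. A *language* $\mathcal L$ is a set of boolean relations that is closed under complement and contains the unary relations. An $\mathcal L$-DT is a binary decision tree whose tests are constraints with relations in $\mathcal L$. A set $J$ of features is a *weak AXp* of an instance $\mathbf v$ if $\kappa$ is constant on the instances that agree with $\mathbf v$ on $J$. An inclusion-minimal weak AXp is an *AXp* (abductive explanation).

Carbonnel, Cooper, Hebrard, Morales and Marques-Silva [2] proved that, unless P = NP, weak AXps of trees over a finite language can be recognised in polynomial time exactly when the language lies within one of the following:

1. $\mathcal L_H$, the star-nested Horn formulas;
2. $\mathcal L_A$, the star-nested anti-Horn formulas;
3. $\mathcal L_E$, the linear equations over GF(2);
4. $\mathcal L_S$, the square 2CNF formulas, each of which involves at most four features.

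These consist of the relations $R$ for which both $R$ and $\neg R$ are closed under min, max, minority and majority, respectively [2, Theorems 3–6]. Conjunctions of such constraints give all Horn formulas, anti-Horn formulas, linear systems and 2CNFs. A binary node cannot test an arbitrary conjunction, because its other branch would leave the tractable class. A node with more branches has no such difficulty.

**Definition 1.** *A* multiway $\mathcal L$-DT *for $\kappa$ is a rooted tree with a conjunction of $\mathcal L$-constraints on each edge and a class on each leaf, such that every instance $\mathbf v$ satisfies at least one root-to-leaf path, and every path it satisfies ends in the class $\kappa(\mathbf v)$. An* $\mathcal L$-rule set *is a multiway $\mathcal L$-DT of depth one, and its edges are called* rules.

Branches may overlap, as in nondeterministic decision trees [13], and there is no default rule. We identify a rule with the set of instances that satisfy it. The *size* of a multiway tree is the total number of features, edges and literal occurrences, with constraints written as clauses or equations. The paths of a multiway tree of size $s$ form a rule set of size $O(s^2)$. None of our three growth rates is affected by squaring $s$, so we work with rule sets.

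**Example 1.** *The formula $(x_1\to x_2)\wedge(x_3\to x_4)$ is Horn but its negation is not, so it is not a test of $\mathcal L_H$. It is one branch of a three-way Horn split whose other branches are $x_1\wedge\neg x_2$ and $x_3\wedge\neg x_4$. Here two successive binary tests would do equally well.*

Our question is whether binary tests always do nearly as well.

**Definition 2.** *The* cost $\Gamma_{\mathcal L}(s)$ *is the least $M$ such that every classifier with an $\mathcal L$-rule set of size at most $s$ has an $\mathcal L$-DT with at most $M$ leaves.*

Testing every feature shows that $\Gamma_{\mathcal L}(s)\le 2^s$.

The closest earlier work concerns the unary language. Ehrenfeucht and Haussler [5] showed that if $\kappa$ and $\neg\kappa$ have DNFs with $k$ terms in total, then $\kappa$ has a classical decision tree of size $n^{O(\log^2k)}$. The key is a literal that eliminates many terms, an idea also used in monotone dualization [10]. Jukna, Razborov, Savický and Wegener [11] showed that a superpolynomial increase can be necessary. Covers and partitions by affine subspaces are studied in [3, 4, 9]. We know of no earlier determination of the cost for the multivariate languages treated here, although the argument for equations is short and may be known to specialists.

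Section 2 gives two tools for bounding tree size. In Section 3 we determine the cost of the four maximal languages (Theorem 1). In Section 4 we obtain a trichotomy for bivariate languages (Theorem 2). We write $\log$ for the base-2 logarithm and $[N]$ for $\{1,\dots,N\}$.

## 2 Tractable Explaining and Tree Size

The explanation algorithm of [2] does not rely on binary branching.

**Proposition 1.** *If $\mathcal L$ is one of the four languages above, then an AXp of a decision of a multiway $\mathcal L$-DT can be found in polynomial time.*

*Proof.* A set $J$ is a weak AXp of $\mathbf v$ iff the values of $\mathbf v$ on $J$ are inconsistent with every path to the other class. Each check is an instance of Horn-SAT, anti-Horn-SAT, linear solvability or 2SAT. Starting from all features, discard them one at a time whenever a weak AXp remains. □

Our lower bounds come from classifiers that have no short explanations, even when instances are known to lie in a set $S$. Let $S[\mathbf v,J]$ be the set of points of $S$ that agree with $\mathbf v$ on $J$. We call $\kappa$ *$m$-robust* on $S\neq\emptyset$ if it takes both values on $S[\mathbf v,J]$ whenever $\mathbf v\in S$ and $|J|\le m$. The following is a form of the Prover–Delayer argument [8, 14].

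**Lemma 1.** *Let $\kappa$ be $m$-robust on $S$. If each test of a binary tree for $\kappa$ is determined on $S$ by at most $q\ge1$ features, then the tree has at least $2^{m/q}$ leaves.*

*Proof.* We show by induction on $d\ge0$ that if $\mathbf v\in S$, $|J|\le m-qd$ and all of $S[\mathbf v,J]$ passes through a node, then at least $2^{d+1}$ leaves lie below that node.

By robustness, the points of $S[\mathbf v,J]$ do not all reach the same leaf. This settles $d=0$. For $d>0$, take the first test that separates them, and add to $J$ the at most $q$ features that determine it, obtaining $J'$. For each child of this test choose $\mathbf v'\in S[\mathbf v,J]$ that reaches it. All of $S[\mathbf v',J']$ reaches the same child, so each child has at least $2^d$ leaves below it.

Now apply the claim to the root, with $J=\emptyset$ and $d=\lfloor m/q\rfloor$. □

For upper bounds we use a version of the recursion in [5]. Fix an $\mathcal L$-rule set with $k\ge2$ rules. A *region* is a non-empty set defined by a conjunction of $\mathcal L$-constraints. A rule is *live* on a region $S$ if it meets $S$. If $\kappa$ is not constant on $S$, a subregion is *$\delta$-reduced* when it is disjoint from at least a fraction $\delta$ of the live rules of one class.

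**Lemma 2.** *Suppose that strictly decreasing chains of regions have at most $h$ members. Suppose also that every region on which $\kappa$ is not constant can be split by $\mathcal L$-tests into at least two and at most $b$ regions, all but at most one of them $\delta$-reduced. Then $\kappa$ has an $\mathcal L$-DT with at most $(hb)^{\lceil 2\ln k/\delta\rceil}$ leaves.*

*Proof.* Let $\pi(S)$ be the product of the numbers of live rules of the two classes. Then $\pi(S)<k^2$, and $\pi(S)=0$ iff $\kappa$ is constant on $S$.

A round splits $S$, then splits the exceptional region, and continues until there is no exceptional region or $\kappa$ is constant on it. This takes at most $h$ splits and produces at most $hb$ regions $S'$, each with $\pi(S')\le(1-\delta)\pi(S)$. After $\lceil 2\ln k/\delta\rceil$ nested rounds, every region has $\pi<1$. □

## 3 The Four Tractable Boolean Languages

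### 3.1 Horn and Anti-Horn

We need a known property of star-nested tests [2, 6].

**Lemma 3.** *If $R$ and $\neg R$ are closed under min, then the arguments of $R$ can be ordered so that membership depends only on the position of the first 0, or on its absence.*

*Proof.* Assume that $R$ is neither empty nor full, and let $R'$ be whichever of $R,\neg R$ omits the zero tuple. The minimum of all tuples of $R'$ lies in $R'$, so some argument equals 1 throughout $R'$. Put it first. If it is 0, membership is decided. Fixing it to 1 gives a relation of smaller arity with the same closure properties, and we conclude by induction. □

The hard classifier asks whether a partial order has a greatest element. It is modelled on the ordering principle of proof complexity [1].

**Proposition 2.** *For $\mathcal L\in\{\mathcal L_H,\mathcal L_A\}$, we have $\Gamma_{\mathcal L}(s)\ge 2^{\Omega(s^{1/12})}$.*

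*Proof.* Complementing all features exchanges the two languages, so we treat $\mathcal L_H$. Take features $p_i$ ("$i$ is present") and $x_{ij}$ ("$i$ is below $j$") for distinct $i,j\in[N]$. A feature *mentions* its indices. Let $\Phi$ consist of the Horn clauses
$$x_{ij}\to p_i,\qquad x_{ij}\to p_j,\qquad \neg x_{ij}\vee\neg x_{ji},\qquad x_{ij}\wedge x_{jl}\to x_{il}$$
for distinct indices. Its models are the strict partial orders on subsets of $[N]$. Let $\kappa=1$ exactly on those orders that have a greatest element.

The rules of class 1 are
$$\Phi\wedge p_j\wedge\bigwedge_{i\ne j}(p_i\to x_{ij})\qquad(j\in[N]).$$
A non-empty finite order has no greatest element iff it has two maximal elements. Hence the rules of class 0 can be taken to be the negations of the clauses of $\Phi$, the term $\bigwedge_i\neg p_i$, and the terms
$$p_i\wedge p_j\wedge\bigwedge_{l\ne i}\neg x_{il}\wedge\bigwedge_{l\ne j}\neg x_{jl}\qquad(i\ne j).$$
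This rule set has size $O(N^4)$.

For $A\subseteq[N]$ with $|A|\ge2$, let $S_A$ be the set of orders on subsets of $A$. Then $\kappa$ is $m$-robust on $S_A$ for $m=\lfloor|A|/2\rfloor-1$. Indeed, any $m$ features leave two elements $a,b\in A$ unmentioned. Delete $a$ and $b$ from the given order. Placing $a$ above all remaining present elements gives class 1. Placing both $a$ and $b$ there, mutually incomparable, gives class 0.

Now consider an $\mathcal L_H$-DT for $\kappa$ with $M$ leaves, and put $w=\lceil\log M\rceil+1$. For each test, order its features as in Lemma 3 and list the elements in order of first mention. Choose $A\subseteq[N]$ uniformly at random. Call a test *long* if its list has more than $w$ elements and the first $w$ all lie in $A$. Some test is long with probability less than $M2^{-w}\le1/2$, whereas $|A|\ge N/2$ with probability at least $1/2$. Fix $A$ of size at least $N/2$ with no long test.

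If one of the first $w$ elements of a list lies outside $A$, then the feature that first mentions it is 0 throughout $S_A$, so later features are irrelevant there. Thus every test is determined on $S_A$ by features that mention only the first $w$ elements of its list. There are at most $w^2$ such features. Lemma 1 gives $w^2\log M\ge N/4-2$, and so $\log M=\Omega(N^{1/3})$. □

### 3.2 Affine

A large affine rule is cut out by few equations. However, its conflicts with other rules may be spread over all linear combinations of these equations, so averaging does not yield a useful test. We use an affine hull instead.

**Proposition 3.** *An $\mathcal L_E$-rule set with $k\ge2$ rules has an equivalent $\mathcal L_E$-DT with $((n+1)k)^{O(\log^2k)}$ leaves.*

*Proof.* Regions are affine subspaces, so we take $h=n+1$ in Lemma 2. Put $\delta=1/(\log k+1)$, and let $\kappa$ be non-constant on a region $S$.

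Some rule $P$ covers at least $|S|/k$ points of $S$. Thus $P\cap S$ has codimension $d$ in $S$, where $1\le d\le\log k$. Choose an affine surjection $\phi:S\to\mathrm{GF}(2)^d$ with $\phi^{-1}(0)=P\cap S$. For each live rule $Q$ of the other class, $\phi(Q\cap S)$ is an affine subspace that omits 0.

Call $u\in\mathrm{GF}(2)^d$ *heavy* if $u\notin\phi(Q\cap S)$ for less than a fraction $\delta$ of these rules $Q$. The affine hull of the heavy points is spanned by at most $d+1$ of them. Since $(d+1)\delta\le1$, some $\phi(Q\cap S)$ contains these spanning points, and hence the whole hull. The hull therefore omits 0, so some non-zero linear form $\lambda$ equals 1 on all heavy points.

Test the equation $\lambda(\phi(\mathbf x))=1$. On the branch where it fails, determine $\phi(\mathbf x)$ by further equations. This splits $S$ into $2^{d-1}+1\le k$ regions. All but one have the form $\phi^{-1}(u)$ with $u$ not heavy, and so are $\delta$-reduced. Lemma 2 completes the proof. □

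No polynomial bound is possible. This follows by combining an example of [11] with the spectral bound of [12].

**Lemma 4.** *For every language $\mathcal L\subseteq\mathcal L_E$, we have $\Gamma_{\mathcal L}(s)\ge2^{\Omega((\log s)^{\log3})}$.*

*Proof.* Let $f_d$ be the depth-$d$ iterated majority of three, with values $\pm1$. Each class is a union of $3^{2^d-1}$ terms, so $f_d$ has a unary rule set of size $2^{O(2^d)}$.

Let $a_d$ be the sum of the absolute values of its Fourier coefficients. For the indicator of an affine subspace this sum is 1, so an $\mathcal L_E$-DT for $f_d$ has at least $a_d$ leaves. Since $\mathrm{maj}(x,y,z)=(x+y+z-xyz)/2$ and $f_d$ has mean 0, we have $a_1=2$ and $a_{d+1}=(3a_d+a_d^3)/2$. Hence $a_{d+1}/\sqrt2\ge(a_d/\sqrt2)^3$, which gives $a_d\ge2^{3^{d-1}/2}$. □

### 3.3 Conjunctions of 2-Clauses

Transitivity is not a 2CNF condition, so we need another way to guarantee something like a maximal element. We arrange the features in layers around two cycles. Sparse conflicts prevent all layers from being occupied, and an occupied layer followed by an empty one then singles out a candidate rule.

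Let $p\ge9$ be odd and $L=\lceil2p\ln p\rceil$. Fix a function $g:\mathbb Z_L^2\to\mathbb Z_p$ with the following property:

$(\ast)$ for all $\alpha,\beta:\mathbb Z_L\to\mathbb Z_p$, there are $i,j$ with $\alpha(i)+\beta(j)=g(i,j)$.

Such a function exists. A random $g$ fails for a given pair $\alpha,\beta$ with probability $(1-1/p)^{L^2}<p^{-2L}$, and there are $p^{2L}$ pairs.

Take features $x_{a,i}$ and $y_{a,i}$, with *owner* $a\in\mathbb Z_p$ and *layer* $i\in\mathbb Z_L$. Let $\Psi$ be the conjunction of the clauses $\neg x_{a,i}\vee\neg y_{b,j}$ for which $a+b=g(i,j)$. For each owner $a$, define
$$\Theta_a=x_{a,0}\wedge y_{a,0}\wedge\bigwedge_{b\ne a}\ \bigwedge_{i\in\mathbb Z_L}\big((x_{b,i}\to x_{a,i+1})\wedge(y_{b,i}\to y_{a,i+1})\big).$$
Let $\kappa_p=\bigvee_a(\Psi\wedge\Theta_a)$.

**Lemma 5.** *The classifier $\kappa_p$ has a rule set of size $O(p^5\log^2p)$ whose rules of class 1 are the formulas $\Psi\wedge\Theta_a$ and whose rules of class 0 are terms.*

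*Proof.* For class 0, take:

- the negation of each clause of $\Psi$;
- the term setting all $x$-features to 0, and the term setting all $y$-features to 0;
- the terms $z_{a,i}\wedge\bigwedge_b\neg z_{b,i+1}\wedge\neg C$, for all $z\in\{x,y\}$, all $a$ and $i$, and each clause $C$ of $\Theta_a$.

A term of the third kind falsifies $\Theta_a$ through $C$. It falsifies every other $\Theta_b$ through the clause $z_{a,i}\to z_{b,i+1}$. The first two kinds clearly also imply $\kappa_p=0$.

Conversely, take an instance of class 0 that satisfies no term of the first two kinds. It satisfies $\Psi$, so by $(\ast)$, for some $z\in\{x,y\}$, all $z$-features of some layer are 0. Some $z$-feature is 1. Moving around the cycle, we find $a,i$ such that $z_{a,i}=1$ and all $z$-features of layer $i+1$ are 0. Since $\kappa_p=0$, some clause of $\Theta_a$ fails, so a term of the third kind applies.

The formula $\Psi$ has $pL^2$ clauses, and there are $O(p^2L^2)$ terms of the third kind, each of length $O(p)$. The size is therefore $O(p^3L^2)$. □

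**Lemma 6.** *If $2(m+2)^2\le p$, then $\kappa_p$ is $m$-robust on the models of $\Psi$.*

*Proof.* Let $\mathbf v$ satisfy $\Psi$ and let $|J|\le m$. Set all features outside $J$ to 0. The resulting instance $\mathbf v^0$ still satisfies $\Psi$.

Let $I$ be the set of layers of features in $J$. Choose $i^*$ with $i^*+1\notin I$, and put $T=\{0,i^*\}\cup(I+1)$, so that $|T|\le m+2$. Choose $a\in\mathbb Z_p$ such that:

- $a$ owns no feature in $J$;
- for all $i\in T$, we have $a+b\ne g(i,j)$ whenever $y_{b,j}\in J$, and $b+a\ne g(j,i)$ whenever $x_{b,j}\in J$;
- $2a\ne g(i,j)$ for all $i,j\in T$.

Since $p$ is odd, these conditions exclude at most $m+m(m+2)+(m+2)^2<p$ values.

Starting from $\mathbf v^0$, set $x_{a,i}=y_{a,i}=1$ for all $i\in T$. The result agrees with $\mathbf v$ on $J$ and satisfies $\Psi\wedge\Theta_a$, so it has class 1.

Alternatively, set only $x_{a,i^*}=1$. This also preserves $\Psi$ and the values on $J$. Now $\Theta_a$ fails because $y_{a,0}=0$, and every other $\Theta_b$ fails because $x_{b,i^*+1}=0$. This instance has class 0. □

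**Proposition 4.** *For all large $s$, there is a rule set of size at most $s$, using only literals and implications $u\to v$ between features, such that every equivalent binary tree with tests on at most $q$ features has $2^{\Omega(s^{1/11}/q)}$ leaves.*

*Proof.* Complement all the $y$-features in $\kappa_p$. Every binary clause of $\Psi$ and of $\Theta_a$ is then an implication between features. Lemmas 1 and 6 give $2^{\Omega(\sqrt p/q)}$ leaves, and by Lemma 5 we may take $\sqrt p=\Omega(s^{1/11})$. □

### 3.4 The Dichotomy for the Maximal Languages

Propositions 2–4 (with $q=4$), Lemma 4 and the bound $\Gamma_{\mathcal L}(s)\le2^s$ now give our first main result.

**Theorem 1.** *The cost $\Gamma_{\mathcal L}(s)$ is*

1. *$2^{(\log s)^{\Theta(1)}}$ for linear equations over GF(2);*
2. *$2^{s^{\Theta(1)}}$ for star-nested Horn, star-nested anti-Horn and square 2CNF formulas.*

Moving to a different tractable language does not avoid the exponential cost.

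**Corollary 1.** *There are Horn, anti-Horn and 2CNF rule sets of size at most $s$ for which a binary tree over any one of the four languages needs $2^{s^{\Omega(1)}}$ leaves.*

*Proof.* In the Horn case, let $\kappa$ be the classifier of Proposition 2 and let $R=\neg a\vee\neg b\vee\neg c$. The anti-Horn case is dual. In the 2CNF case, let $\kappa$ come from Proposition 4 and let $R=(a\vee b)\wedge(\neg c\vee\neg d)$. In each case, $R$ is closed under none of the operations of the other three languages.

Let $\ell$ be the size of the rule set of $\kappa$. Form $\kappa\wedge R^\ell$, using $\ell$ copies of $R$ on disjoint blocks of new features. To obtain a rule set of size $O(\ell^2)$, add the new clauses to every rule of class 1 and add their negations as rules of class 0.

A tree over the original language restricts to a tree for $\kappa$, so the earlier bound applies. A tree over one of the other languages restricts to a tree for $R^\ell$. The instances reaching a leaf of class 1 form a set closed under that language's operation. Its projection on each block is also closed, and is therefore a proper subset of $R$. At least $(|R|/(|R|-1))^\ell$ such leaves are needed. □

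By Proposition 1, these rule sets can nevertheless be explained in polynomial time.

## 4 Bivariate Languages

Up to complement and order of arguments, there are four boolean relations that depend on exactly two features: $x\wedge y$, $x\vee y$, $x\to y$ and $x\oplus y$. For $B\subseteq\{\wedge,\vee,\to,\oplus\}$, let $\mathcal L[B]$ consist of the relations in $B$, their complements and the unary relations. Every language of arity at most two gives the same tests as one of these sixteen.

### 4.1 Exclusive Or

The trees of Proposition 3 may use long equations, so a separate argument is needed.

**Proposition 5.** *If $B\subseteq\{\oplus\}$, then $\Gamma_{\mathcal L[B]}(s)\le2^{O(\log^4s)}$.*

*Proof.* The case $B=\emptyset$ follows from [5]. For $B=\{\oplus\}$, choose $S$, $P$ and $d\le\log k$ as in Proposition 3. Some $d$ equations of $P$ define $P\cap S$ within $S$. Let $J$ be the set of their at most $2d$ features and take $\mathbf v\in P\cap S$. Then $S[\mathbf v,J]\subseteq P$.

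Let $Q$ be a live rule of the other class. The equations of $Q\cap S$ link the features into components, each of which is fixed or has one degree of freedom. The values of $\mathbf v$ on $J$ do not extend to $Q\cap S$. So they give a wrong value to a fixed feature, or incompatible values to two features of one component. Thus $Q\cap S$ implies an equation on one or two features of $J$ that $\mathbf v$ violates.

There are at most $3d^2$ such equations. One of them serves at least a fraction $\delta=1/(3\log^2k)$ of the rules $Q$. Testing it splits $S$ in two, and the side containing $\mathbf v$ is $\delta$-reduced. Apply Lemma 2 with $h=n+1$ and $b=2$. □

### 4.2 Conjunctions of Two Features

The cost of $\mathcal L[\{\wedge\}]$ is governed by two facts that go back to Erdős [7]: every tournament has a dominating set of logarithmic size, and a random tournament has no much smaller one. The first gives the lower bound, and the idea of the second gives the upper bound.

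**Proposition 6.** $\Gamma_{\mathcal L[\{\wedge\}]}(s)\ge2^{2^{\Omega(\sqrt{\log s})}}$.

*Proof.* Let $r=\lfloor\log N\rfloor+2$. Take a feature $y_{i,K}$ for each $i\in[N]$ and each $K\subseteq[N]$ with $|K|\le r$. It reads "$i$ beats all of $K\setminus\{i\}$". Let $\Delta$ be the conjunction of the clauses $\neg y_{i,K}\vee\neg y_{j,K'}$ with $i\ne j$, $j\in K$ and $i\in K'$. Let $\kappa$ be the disjunction of the rules
$$P_i=\Delta\wedge\bigwedge_Ky_{i,K}\qquad(i\in[N]).$$
For class 0, take the negations of the clauses of $\Delta$, together with all terms of the forms
$$\text{(a)}\ \ \neg y_{i,K}\wedge\bigwedge_{j\ne i}\neg y_{j,\{i\}},\qquad\qquad\text{(b)}\ \ \bigwedge_j\neg y_{j,K}.$$
Each of these contradicts every rule of class 1.

To see that they cover class 0, take a model of $\Delta$ with $\kappa=0$. Declare that $i$ beats $j\ne i$ if $y_{i,K}=1$ for some $K\ni j$. By $\Delta$ this relation is asymmetric, so it extends to a tournament. If some $i$ beats all other vertices, then a term (a) applies, because $P_i$ fails.

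Otherwise, repeatedly choose a vertex of maximum outdegree among those remaining, and remove it together with the vertices it beats. Fewer than half remain each time, so at most $r-1$ vertices are chosen. Every unchosen vertex is beaten by a chosen one, and every chosen vertex except the last is beaten by the next. Add a vertex that beats the last, and call the resulting set $K$. Every vertex is beaten by a member of $K$, so the term (b) for $K$ applies.

The rule set has size $2^{O(\log^2N)}$. Moreover, $\kappa$ is $m$-robust on the models of $\Delta$ for $m=\lfloor(N-1)/(r+1)\rfloor$. Indeed, keep the values of at most $m$ features and set the rest to 0. This gives a model of class 0, since each $P_i$ requires more than $N$ ones. Some vertex $i$ occurs in the subscripts of none of the kept features. Setting all $y_{i,K}$ to 1 creates no conflict and gives class 1. Lemma 1 now yields $2^{\Omega(N/\log N)}$ leaves. □

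For the upper bound, we show that if no test eliminates many rules, then a random mixture of rules produces an instance that no rule covers.

**Lemma 7.** *Consider an $\mathcal L[\{\wedge\}]$-rule set with $k\ge2$ rules. Let $c=\max(20,\lceil\sqrt{\log k}\rceil)$ and $\delta=2^{-4c-2}$. If $\kappa$ is not constant on a region $S$, then for some features $u,v$, one of the conditions $v$, $\neg v$, $u\wedge v$ defines a $\delta$-reduced subregion of $S$.*

*Proof.* Let $V$ be the set of features that are not constant on $S$. Identify each point of $S$ with the subset of $V$ on which it equals 1. Then $S$ is the family of independent sets of a graph $G$ on $V$.

Keep only the live rules, and intersect them with $S$. Each rule $P$ then consists of the sets that include a *required* set $b_P$ and include none of certain sets of size one or two, among them the edges of $G$. In particular, $b_P\in P$. Say that $P$ *forbids* a set $e$ if no point of $P$ includes $e$.

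Let $\mu$ be the distribution that picks a uniform class and then a uniform rule of that class. Suppose that the lemma fails. Then the rules requiring any given $v\in V$ have measure less than $\delta$. So do the rules forbidding any given independent set of size one or two.

Say that $X$ *attacks* $P$ if $P$ forbids a subset of $b_X$ of size one or two, and fix such a subset $e(X,P)$. If $X$ and $P$ have different classes, then one attacks the other. Indeed, $b_X\cup b_P$ lies outside one of them, say $P$. It therefore includes a set $e$ of size at most two that $P$ forbids. The set $e\setminus b_P\subseteq b_X$ is non-empty and is also forbidden by $P$.

If $|b_P|\le c^2$, then the rules attacked by $P$ have measure at most $c^4\delta\le1/4$. The other class has measure $1/2$, so
$$\mu\{X: X\text{ attacks }P\}\ge1/4.\tag{1}$$

*A random point.* Put $t=4^c$. Independently choose rules $X_1,\dots,X_t$ from $\mu$, a uniform tournament on $[t]$, and a uniform subset $Y\subseteq V$. Let $Z$ consist of those $v\in Y$ for which there is an index $i$ such that $v\in b_{X_i}$ and $i$ beats every $j$ for which $X_j$ forbids $\{v\}$.

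We have $Z\in S$. For suppose that $u$ and $v$ are adjacent in $G$ and enter $Z$ through $i$ and $j$ respectively. Then $X_j$ forbids $\{u\}$ and $X_i$ forbids $\{v\}$. Hence $i\ne j$ and each beats the other, which is impossible.

We claim that $\Pr[Z\in P]<2^{-c^2}\le1/k$ for every rule $P$. This contradicts the fact that the rules cover $S$. If $|b_P|>c^2$, the claim holds because $Z\in P$ implies $b_P\subseteq Y$. So fix $P$ with $|b_P|\le c^2$.

*The sample.* Let $I$ be the set of indices $i$ such that $X_i$ attacks $P$. By (1) and the Chernoff bound, $|I|\ge t/8$ except with probability at most $\exp(-t/32)$.

For $i\in I$, put $e_i=e(X_i,P)$. Let $W_i$ be the set of $j\ne i$ such that $X_j$ requires $v$ or forbids $\{v\}$ for some $v\in e_i$. Given $X_i$, the other indices belong to $W_i$ independently, each with probability at most $4\delta$. Hence $|W_i|<c$ for all $i\in I$, except with probability at most $t(4t\delta)^c=2^{2c-2c^2}$.

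*The tournament and the subset.* Fix a sample with both properties. Join $i,j\in I$ when $j\in W_i$ or $i\in W_j$. Every subgraph of this graph has average degree at most $2c-2$, so the graph is $(2c-1)$-colourable. It therefore has an independent set $U$ with $|U|\ge t/(16c)$.

For $i\in U$, let $E_i$ be the event that $e_i\subseteq Y$ and $i$ beats all of $W_i$. It has probability at least $2^{-c-1}$. It implies $e_i\subseteq Z$, and hence $Z\notin P$.

These events are mutually independent. If two of them, $E_i$ and $E_j$, involved the same tournament edge, that edge would be $\{i,j\}$, so $j\in W_i$. If $e_i$ and $e_j$ shared a feature, then $X_j$ would require it, so again $j\in W_i$. Both possibilities are excluded by the choice of $U$. Thus none of the events occurs with probability at most $\exp(-2^c/(32c))$.

Altogether,
$$\Pr[Z\in P]\le\exp(-4^c/32)+2^{2c-2c^2}+\exp(-2^c/(32c)).$$
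For $c\ge20$, each summand is at most $2^{-c^2-2}$. This proves the claim. □

**Proposition 7.** $\Gamma_{\mathcal L[\{\wedge\}]}(s)\le2^{2^{O(\sqrt{\log s})}}$.

*Proof.* There are $n^2+n$ non-trivial constraints, and a strictly smaller region implies strictly more of them. So we may take $h=n^2+n+1$. The subregion of Lemma 7 misses a live rule, so its test splits $S$ into two regions. Lemma 2 gives a tree with at most $(2h)^{\lceil2^{4c+3}\ln k\rceil}$ leaves, and $n,k\le s$. □

### 4.3 A Trichotomy for Bivariate Languages

**Theorem 2.** *For $B\subseteq\{\wedge,\vee,\to,\oplus\}$, the cost $\Gamma_{\mathcal L[B]}(s)$ is*

1. *$2^{(\log s)^{\Theta(1)}}$ if $B\subseteq\{\oplus\}$;*
2. *$2^{2^{\Theta(\sqrt{\log s})}}$ if $B=\{\wedge\}$ or $B=\{\vee\}$;*
3. *$2^{s^{\Theta(1)}}$ in the twelve remaining cases.*

*Proof.* Case 1 follows from Proposition 5 and Lemma 4. Case 2 follows from Propositions 6 and 7, since complementing all features exchanges the two languages. If $B$ contains $\to$, then case 3 follows from Proposition 4.

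Otherwise $B$ contains at least two of $\wedge,\vee,\oplus$. Then $u\ne v$ is a conjunction of $\mathcal L[B]$-constraints, and at least one of $\neg u\vee\neg v$ and $u\vee v$ is available. Take the classifier of Proposition 4 and give each feature $v$ a new twin $v'$. Assign class 0 whenever some $v=v'$.

In each rule of class 1, add all constraints $v\ne v'$ and rewrite each $u\to v$ as $\neg u\vee\neg v'$ or as $u'\vee v$. Keep the rules of class 0, which are terms, and add the terms $v\wedge v'$ and $\neg v\wedge\neg v'$. This is an $\mathcal L[B]$-rule set of polynomial size. Substituting $\neg v$ for $v'$ turns any equivalent $\mathcal L[B]$-DT into a tree for the original classifier with tests on at most two features. Proposition 4 applies. □

## 5 Conclusion

For univariate conditions, requiring a classifier to be a binary tree costs at most a quasi-polynomial increase in size. Among the four maximal tractable languages, this remains true only for linear equations. In the other three, there are classifiers whose decisions are easy to explain from a small set of rules, but which need exponentially large trees in each of the four languages. The language of all bivariate tests, used in the experiments of [2], also has exponential worst-case cost. Conjunctions or disjunctions of two features, taken alone, have a cost strictly between quasi-polynomial and exponential.

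Our lower bounds use overlapping rules of the same class, so they do not settle the cost of multiway splits whose branches are pairwise disjoint. We have also not classified the languages of arity greater than two that lie strictly inside the four maximal ones. It would be interesting to know whether any of them has a fourth rate of growth.
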